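\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Ren}{\mathbb{R}^n}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\ksup}{\kappa_{\rm sup}}
\newcommand{\kupg}{\kappa_{\rm upgrad}}
\newcommand{\kup}{\kappa_{\rm up}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\calS}{\mathcal{S}}

\title{A Short Complexity Proof for Adaptive Tensor Methods\\ Under Local Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jerad showed that the adaptive $p$-th order method \texttt{ARp-LS} finds an $\epsilon$-stationary point in $\mathcal{O}(|\log\epsilon|\,\epsilon^{-(p+1)/p})$ iterations when the $p$-th derivative is locally Lipschitz, with a constant that grows with the gradient. We give a short proof of this theorem for the same algorithm and under the same assumptions. It rests on one potential, a weighted sum of the objective value and the logarithm of the gradient norm, which drops by at least one at every accepted step. The proof also removes the factor $|\log\epsilon|$, and a few more lines give the bound $\mathcal{O}(\epsilon^{-1/p})$ for convex functions.
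\end{abstract}

\section{Introduction}

Adaptive regularization with derivatives up to order $p$ brings the gradient norm below $\epsilon$ in $\mathcal{O}(\epsilon^{-(p+1)/p})$ iterations if the $p$-th derivative is globally Lipschitz \cite{Birgin17}. That hypothesis excludes exponentials and polynomials of high degree. For gradient methods, Zhang et al.~\cite{Zhang20} relaxed it by letting the Lipschitz constant grow like $L_0+L_1\|\nabla f(x)\|$, and a local condition of this type on the Hessian was studied in \cite{Xie24,GJT26}. Jerad \cite{Jerad26} extended the local condition to every order and designed the \texttt{ARp-LS} algorithm for it. The main result of that paper, \cite[Theorem~3.1]{Jerad26}, bounds the number of iterations by $\mathcal{O}(|\log\epsilon|\,\epsilon^{-(p+1)/p})$.

The proof in \cite{Jerad26} takes nine lemmas and follows the plan of \cite{GJT25,GJT26}. Accepted steps are divided into those that halve the gradient and those that decrease $f$ by a fixed amount. The first class is counted in terms of the second through a worst-case bound on the growth of the gradient in one step. This in turn needs a bound on the length of every step, which comes from Lagrange's estimate for polynomial roots.

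Another way of counting is known for gradient-regularized Newton methods. Doikov, Mishchenko and Nesterov \cite{DMN24} keep the ratio of consecutive gradient norms in the bound on the decrease of $f$, and let these ratios telescope. Semenov, Jaggi and Doikov \cite[Theorem~1]{SJD26} obtain in this way a nonconvex bound in which the logarithm is only additive. Closest to our setting, Obzherin, Gasnikov and Kamzolov \cite{OGK26} treat tensor steps of any order, assuming the gradient-dependent Lipschitz inequality along every step, whatever its length. They telescope over blocks of iterates with large gradient, and estimate separately the blocks with small gradient and the number of switches. For $p=2$, Fang, Marumo and Takeda \cite{FMT26} prove a bound with no logarithmic factor for a backtracking cubic method, using new Taylor inequalities under a pointwise condition on $\nabla^3 f$. These results concern other algorithms and other hypotheses than those of \cite{Jerad26}.

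We borrow the telescoping idea of \cite{DMN24,SJD26,OGK26} and show that it reduces the analysis of \texttt{ARp-LS} to Taylor's formula and two short lemmas. The first bounds the regularization parameter, along the lines of \cite{Birgin17,Jerad26}. The second is a single inequality, valid for every accepted step, which charges the change in $\log_2\|\nabla f\|$ to the decrease of $f$ at that same step. The proof therefore needs no classes or blocks of iterations, no worst-case bound on gradient growth and no uniform bound on the steps. The resulting estimate is smaller than the one established in \cite{Jerad26}, constants included.

Section~\ref{sec:algo} recalls the assumptions and the algorithm. The main theorem is proved in Subsection~\ref{sec:nonconvex} and its convex counterpart in Subsection~\ref{sec:convex}. Section~\ref{sec:concl} concludes, and the appendix contains two routine verifications.

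\medskip
\noindent\textbf{Notations} We write $\|\cdot\|$ for the Euclidean norm and for the norm it induces on multilinear forms, and $\log$ for the natural logarithm. The integer $p\ge1$ is fixed and $q\eqdef(p+1)/p$.

\section{Local Smoothness and the \texttt{ARp-LS} Method}\label{sec:algo}

The function $f:\Ren\to\mathbb{R}$ to be minimized satisfies the four hypotheses of \cite{Jerad26}.

\begin{assumption}\label{as1}
$f$ belongs to $C^p(\Ren)$.
\end{assumption}
\begin{assumption}\label{as2}
$f$ is bounded below by a number $\flow$.
\end{assumption}
\begin{assumption}\label{as3}
For some $L_0,L_1\ge0$ and $\delta>0$,
\[
\|\nabla^p f(x)-\nabla^p f(y)\|\le (L_0+L_1\|\nabla f(x)\|)\,\|x-y\|\qquad\text{whenever }\|x-y\|\le\delta .
\]
\end{assumption}
\begin{assumption}\label{as4}
For $2\le i\le p$ there are $M_{0,i},M_{1,i}\ge0$ with
\[
-\nabla^i f(x)[s]^i\le (M_{0,i}+M_{1,i}\|\nabla f(x)\|)\,\|s\|^i\qquad\text{for all }x,s\in\Ren .
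\]
\end{assumption}

The algorithm has a parameter $\varsigma\in(0,1]$ and works with the Taylor polynomial and the weight
\[
T(x,s)\eqdef f(x)+\sum_{i=1}^p\frac{\nabla^i f(x)[s]^i}{i!},\qquad w(x)\eqdef\max(\varsigma,\|\nabla f(x)\|).
\]
To express the assumptions in terms of $w$, set
\[
L\eqdef\frac{L_0}{\varsigma}+L_1,\qquad a_1\eqdef(p+1)!,\qquad
a_i\eqdef\frac{(p+1)!}{i!}\Big(\frac{M_{0,i}}{\varsigma}+M_{1,i}\Big)\quad(2\le i\le p).
\]
The coefficient in Assumption~\ref{as3} is then at most $Lw(x)$. Assumption~\ref{as4} and the inequality $\|\nabla f(x)\|\le w(x)$ give
\begin{equation}\label{eq:Tlow}
f(x)-T(x,s)\le\frac{w(x)}{(p+1)!}\sum_{i=1}^p a_i\|s\|^i .
\end{equation}
We also need the usual remainder estimates.

\begin{lemma}\label{lem:taylor}
Under Assumptions~\ref{as1} and \ref{as3}, if $\|s\|\le\delta$ then
\[
|f(x+s)-T(x,s)|\le\frac{Lw(x)\|s\|^{p+1}}{(p+1)!},\qquad
\|\nabla f(x+s)-\nabla_sT(x,s)\|\le\frac{Lw(x)\|s\|^{p}}{p!}.
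\]
\end{lemma}
\begin{proof}
This is Taylor's formula; the computation is in Appendix~\ref{app:taylor}.
\end{proof}

At the iterate $x_k$ we write $g_k=\nabla f(x_k)$ and $w_k=w(x_k)$. Algorithm~\ref{alg} approximately minimizes the model $T(x_k,s)+\sigma_kw_k\|s\|^{p+1}/(p+1)!$ and submits the step to three tests. Any global minimizer of the model satisfies the conditions \eqref{eq:step}.

\begin{algorithm}[ht]
\caption{\texttt{ARp-LS} \cite{Jerad26}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\Ren$; \ $\epsilon,\varsigma\in(0,1]$; \ $\sigma_0\ge\sigma_{\min}>0$; \ $\theta_1,\kappa_\theta,\vartheta\ge1$; \ $0<\gamma_1<1<\gamma_2\le\gamma_3$; \ $0<\eta_1\le\eta_2<1$. Put $\ksup=(\kappa_\theta+\theta_1)/p!$ and $\kupg=(\vartheta+\theta_1)/p!$.
\For{$k=0,1,\dots$, as long as $\|g_k\|\ge\epsilon$,}
\State Find $s_k$ such that, with $r_k\eqdef\sigma_kw_k\|s_k\|^p$,
\begin{equation}\label{eq:step}
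f(x_k)-T(x_k,s_k)>\frac{r_k\|s_k\|}{(p+1)!},\qquad \|\nabla_sT(x_k,s_k)\|\le\frac{\theta_1r_k}{p!}.
\end{equation}
\State Reject the step, setting $x_{k+1}=x_k$, if one of the following holds:
\begin{gather}
\ksup\, r_k<\tfrac12\|g_k\|<\|\nabla f(x_k+s_k)\|,\label{eq:test1}\\
\kupg\, r_k<\|\nabla f(x_k+s_k)\|,\label{eq:test2}\\
\rho_k\eqdef\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T(x_k,s_k)}<\eta_1.\label{eq:test3}
\end{gather}
\State Otherwise accept it, setting $x_{k+1}=x_k+s_k$.
\State Choose
\[
\sigma_{k+1}\in\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\,\sigma_k]&\text{if $s_k$ is accepted and }\rho_k\ge\eta_2,\\
{}[\sigma_k,\,\gamma_2\sigma_k]&\text{if $s_k$ is accepted and }\rho_k<\eta_2,\\
{}[\gamma_2\sigma_k,\,\gamma_3\sigma_k]&\text{if $s_k$ is rejected.}
\end{cases}
\]
\EndFor
\end{algorithmic}
\end{algorithm}

In \cite{Jerad26} the left half of \eqref{eq:test1} reads $\ksup\sigma_k\|s_k\|^p<\min(\frac12,\frac{\|g_k\|}{2\varsigma})$; we have multiplied it by $w_k$. We have also made explicit three points that the analysis of \cite{Jerad26} uses but its pseudocode omits. The second condition in \eqref{eq:step} contains the factor $\sigma_k$ (see Lemma~2.6 there), every rejection increases $\sigma_k$ (Lemma~2.3), and $\sigma_0\ge\sigma_{\min}$ (Lemma~2.4).

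An iteration is \emph{successful} if its step is accepted, and $\calS_k$ is the set of successful iterations among $0,\dots,k$. By \eqref{eq:step} and \eqref{eq:test3}, the values $f(x_k)$ never increase.

\section{Complexity analysis}

\subsection{Non-convex case}\label{sec:nonconvex}

We first show that a large $\sigma_k$ confines the step to the ball where Lemma~\ref{lem:taylor} applies, and that the step then passes all three tests.

\begin{lemma}\label{lem:sigma}
Under Assumptions~\ref{as1}, \ref{as3} and \ref{as4}, every $\sigma_k$ generated by the algorithm satisfies
\[
\sigma_k\le\bar\sigma\eqdef\gamma_3\max\Big(\sigma_0,\ \frac{L}{1-\eta_2},\ \sum_{i=1}^p\frac{a_i}{\delta^{p+1-i}}\Big).
\]
\end{lemma}
\begin{proof}
We have $\sigma_0\le\bar\sigma$ and always $\sigma_{k+1}\le\gamma_3\sigma_k$. By induction it is enough to show that $\sigma_k\ge\bar\sigma/\gamma_3$ implies $\sigma_{k+1}\le\sigma_k$. For such a $k$, the first condition in \eqref{eq:step} and \eqref{eq:Tlow} give
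\[
\sum_{i=1}^p\frac{a_i}{\|s_k\|^{p+1-i}}>\sigma_k\ge\sum_{i=1}^p\frac{a_i}{\delta^{p+1-i}},
\]
so $\|s_k\|<\delta$. Lemma~\ref{lem:taylor} and \eqref{eq:step} now yield
\begin{gather*}
1-\rho_k=\frac{f(x_k+s_k)-T(x_k,s_k)}{f(x_k)-T(x_k,s_k)}\le\frac{L}{\sigma_k}\le1-\eta_2,\\
\|\nabla f(x_k+s_k)\|\le\Big(\frac{L}{\sigma_k}+\theta_1\Big)\frac{r_k}{p!}\le\frac{1+\theta_1}{p!}\,r_k\le\min(\ksup,\kupg)\,r_k .
\end{gather*}
The first line excludes \eqref{eq:test3}, and the second excludes both \eqref{eq:test1} and \eqref{eq:test2}. The step is thus accepted with $\rho_k\ge\eta_2$, and $\sigma_{k+1}\le\sigma_k$.
\end{proof}

The next lemma is the core of the argument. An accepted step that fails to halve the gradient must have a large $r_k$, and the decrease of $f$ is proportional to $r_k^q$. No restriction on the length of the step is involved. Define
\begin{equation}\label{eq:kappa}
\lambda\eqdef\max\Big(1,\frac{\kupg}{\ksup}\Big),\qquad
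\kappa\eqdef(1+\log_2\lambda)\,\frac{(p+1)!\,(2\ksup)^q\,\bar\sigma^{1/p}}{\eta_1}.
\end{equation}

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{as1}, \ref{as3} and \ref{as4}, every successful iteration $k$ with $g_{k+1}\ne0$ satisfies
\begin{equation}\label{eq:key}
1+\log_2\frac{\|g_{k+1}\|}{\|g_k\|}\le\kappa\,\frac{f(x_k)-f(x_{k+1})}{\min(1,\|g_k\|)^q}.
\end{equation}
\end{lemma}
\begin{proof}
Put $u=2\|g_{k+1}\|/\|g_k\|$ and $t=2\ksup r_k/\|g_k\|$. The left side of \eqref{eq:key} is $\log_2u$, and
\begin{equation}\label{eq:ut}
\log_2u\le(1+\log_2\lambda)\,t^q .
\end{equation}
Indeed, this is trivial if $u\le1$. If $u>1$, the failure of \eqref{eq:test1} gives $t\ge1$ and the failure of \eqref{eq:test2} gives $u\le\lambda t$, so that $\log_2u\le\log_2\lambda+t\le(1+\log_2\lambda)t^q$.

Next, using $\rho_k\ge\eta_1$, \eqref{eq:step}, the definition of $r_k$ and Lemma~\ref{lem:sigma},
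\[
\frac{(p+1)!}{\eta_1}\big(f(x_k)-f(x_{k+1})\big)\ge r_k\|s_k\|=\frac{r_k^q}{(\sigma_kw_k)^{1/p}}
\ge\frac{t^q}{(2\ksup)^q\,\bar\sigma^{1/p}}\cdot\frac{\|g_k\|^q}{w_k^{1/p}} .
\]
The last factor equals $\|g_k\|\min(1,\|g_k\|/\varsigma)^{1/p}$, which is at least $\min(1,\|g_k\|)^q$ because $\varsigma\le1$. Inserting the resulting bound on $t^q$ into \eqref{eq:ut} proves \eqref{eq:key}.
\end{proof}

The main theorem follows by summation. If $\|g_0\|<\epsilon$ no iteration is performed, so we leave that case aside.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1}--\ref{as4} hold and let $\|g_0\|\ge\epsilon$. Then \texttt{ARp-LS} stops at a point with $\|\nabla f\|<\epsilon$ after at most
\begin{equation}\label{eq:N}
N\eqdef\kappa\,(f(x_0)-\flow)\,\epsilon^{-(p+1)/p}+\log_2\frac{\|g_0\|}{\epsilon}+1
\end{equation}
successful iterations, and the total number of iterations is at most
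\begin{equation}\label{eq:total}
\Big(1+\frac{|\log\gamma_1|}{\log\gamma_2}\Big)N+\frac{\log(\bar\sigma/\sigma_0)}{\log\gamma_2}.
\end{equation}
\end{theorem}
\begin{proof}
Let $k$ be any iteration that is performed, so that $\min(1,\|g_j\|)\ge\epsilon$ for $0\le j\le k$. For these $j$ the potential
\[
\Phi_j\eqdef\kappa\,\epsilon^{-q}\big(f(x_j)-\flow\big)+\log_2\frac{\|g_j\|}{\epsilon}
\]
is nonnegative. If $j<k$ is successful, Lemma~\ref{lem:key} gives $\Phi_{j+1}\le\Phi_j-1$. If it is not, $\Phi_{j+1}=\Phi_j$. Hence $|\calS_k|\le\Phi_0+1=N$.

Rejections are counted as in \cite{Birgin17}. The update rule and Lemma~\ref{lem:sigma} give
\[
\sigma_0\,\gamma_1^{|\calS_k|}\,\gamma_2^{\,k+1-|\calS_k|}\le\sigma_{k+1}\le\bar\sigma .
\]
Taking logarithms shows that $k+1$ is at most \eqref{eq:total}. In particular, the algorithm stops.
\end{proof}

The complexity is therefore $\mathcal{O}(\epsilon^{-(p+1)/p})$, and $\mathcal{O}(\epsilon^{-3/2})$ for the cubic method $p=2$. To see that nothing is lost in the constants, we recall those of \cite{Jerad26} in our notation:
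\begin{gather*}
\mu=2\max_{1\le i\le p}\Big(a_i\,\sigma_{\min}^{-(i-1)/p}\Big)^{1/(p+1-i)},\qquad
\sigma_{\max}=\gamma_3\max\Big(\sigma_0,\frac{L}{\vartheta},\frac{L}{\kappa_\theta},\frac{\mu^p}{\delta^p},\frac{L}{1-\eta_2}\Big),\\
\kup=\kupg\,\mu^p,\qquad
\kappa_\star=\frac{(p+1)!\,(2\ksup)^q\,\sigma_{\max}^{1/p}\,(f(x_0)-\flow)}{\eta_1\varsigma}.
\end{gather*}

\begin{corollary}\label{cor:compare}
Theorem~\ref{thm:main} remains true when $\bar\sigma$ is replaced by $\sigma_{\max}$ in \eqref{eq:total} and $N$ is replaced by
\begin{equation}\label{eq:Nold}
C\,\kappa_\star\,\epsilon^{-(p+1)/p}+\frac{|\log\epsilon|+\log\|g_0\|}{\log2}+1,\qquad C=1+\frac{\log\kup}{\log 2}.
\end{equation}
If $\vartheta\le\kappa_\theta$, one may take $C=1$.
\end{corollary}
\begin{proof}
Appendix~\ref{app:const} checks that $\bar\sigma\le\sigma_{\max}$ and $\lambda\le\kup$. Since $\varsigma\le1$, the first inequality gives $\kappa(f(x_0)-\flow)\le(1+\log_2\lambda)\kappa_\star$. Finally, $\lambda=1$ when $\vartheta\le\kappa_\theta$.
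\end{proof}

The proof in \cite{Jerad26} establishes \eqref{eq:Nold} with the larger factor $C=1+(\log\kup+|\log\epsilon|)/\log2$, which comes from Lemma~3.4 there. Corollary~\ref{cor:compare} contains that result for all $\epsilon\in(0,1]$ and all parameter values. In the statement of \cite[Theorem~3.1]{Jerad26}, the sum $\log\kup+|\log\epsilon|$ appears as a product, apparently by a misprint. The corollary implies the product form too if $\epsilon\le1/e$ or $\vartheta\le\kappa_\theta$. We do not claim the product form in the remaining case, where the argument of \cite{Jerad26} does not give it either.

The proof also shows that the test \eqref{eq:test1} only affects a constant. If it is deleted from the algorithm, Lemma~\ref{lem:sigma} is unchanged and \eqref{eq:ut} can be replaced by $\log_2u\le u^q\le\lambda^qt^q$. Theorem~\ref{thm:main} then holds with $\lambda^q$ in place of $1+\log_2\lambda$ in \eqref{eq:kappa}.

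\subsection{Convex case}\label{sec:convex}

The convex result of \cite{Jerad26} uses two further hypotheses.

\begin{assumption}\label{as5}
$f$ is convex, with a minimizer $x_\star$.
\end{assumption}
\begin{assumption}\label{as6}
The set $\{x: f(x)\le f(x_0)\}$ lies in the closed ball of radius $D$ around $x_\star$.
\end{assumption}

Let $\Delta_k\eqdef f(x_k)-f(x_\star)$. Convexity gives $\Delta_k\le g_k^\intercal(x_k-x_\star)\le D\|g_k\|$. As in \cite{Jerad26}, we now count iterations until the gap is small, so the loop runs as long as $\Delta_k>\epsilon$. Lemmas~\ref{lem:sigma} and \ref{lem:key} do not depend on the stopping rule.

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{as1}--\ref{as6} hold, let $\Delta_0>\epsilon$ and put $\bar D=\max(D,\Delta_0)$. Then \texttt{ARp-LS} reaches $\Delta_k\le\epsilon$ after at most
\[
N_{\rm cvx}\eqdef p\,\kappa\,\bar D^{\,q}\,\epsilon^{-1/p}+\log_2\frac{D\|g_0\|}{\epsilon}+1
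\]
successful iterations. The total number of iterations is at most \eqref{eq:total} with $N_{\rm cvx}$ in place of $N$.
\end{theorem}
\begin{proof}
Let $\Delta_k>\epsilon$. For $j\le k$ we have $\min(1,\|g_j\|)\ge\Delta_j/\bar D>0$. Summing \eqref{eq:key} over the successful $j<k$, and using that $\Delta_j$ is nonincreasing, we obtain
\[
|\calS_k|-1+\log_2\frac{\|g_k\|}{\|g_0\|}
\le\kappa\bar D^{\,q}\sum_{j<k}\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^q}
\le\kappa\bar D^{\,q}\int_\epsilon^\infty\frac{dv}{v^q}=p\,\kappa\,\bar D^{\,q}\epsilon^{-1/p}.
\]
Since $\|g_k\|\ge\epsilon/D$, this gives $|\calS_k|\le N_{\rm cvx}$. Rejections are counted as in Theorem~\ref{thm:main}.
\end{proof}

This improves the order $\mathcal{O}(|\log\epsilon|\,\epsilon^{-1/p})$ of \cite[Theorem~3.2]{Jerad26}. The explicit bound printed there grows only like $\log D$, owing to a slip in the equality in \cite[(3.17)]{Jerad26}, and such a dependence on $D$ cannot hold. To see this, take $p=n=1$, $\varsigma=1$, $\epsilon=\frac12$, $f(x)=\sqrt{1+x^2}/D$ and $x_0=D\ge4$. The assumptions hold with $L_0=\delta=1$ and $L_1=0$, and $\Delta_0,\|g_0\|\le1$. Every step is shorter than $2/\sigma_{\min}$ by \eqref{eq:step}, while $\Delta_k\le\frac12$ forces $|x_k|\le1+D/2$. At least $\sigma_{\min}(D-2)/4$ successful iterations are therefore needed.

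\section{Conclusion and Perspectives}\label{sec:concl}

Once the regularization parameter is bounded, both complexity results for \texttt{ARp-LS} come from summing the inequality \eqref{eq:key}. The logarithmic factor in \cite{Jerad26} arose from charging the largest possible growth of the gradient to every step that does not halve it. It disappears when each step is charged its actual growth. The Newton methods of \cite{GJT25,GJT26} are analyzed with the same division of iterations, and it would be interesting to know whether a similar potential handles their negative curvature steps.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}
For $\tau\in[0,1]$ let $E_\tau=\nabla^pf(x+\tau s)-\nabla^pf(x)$, so that $\|E_\tau\|\le Lw(x)\|s\|\tau$ by Assumption~\ref{as3}. The functions
\[
\varphi(\tau)=f(x+\tau s)-T(x,\tau s),\qquad \psi(\tau)=\nabla f(x+\tau s)-(\nabla_sT)(x,\tau s)
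\]
satisfy $\varphi^{(p)}(\tau)=E_\tau[s]^p$ and $\psi^{(p-1)}(\tau)=E_\tau[s]^{p-1}$, and their derivatives of lower order, including order zero, vanish at $0$. Integrating $p$ and $p-1$ times respectively gives
\[
|\varphi(1)|\le \frac{Lw(x)\|s\|^{p+1}}{(p+1)!},\qquad \|\psi(1)\|\le \frac{Lw(x)\|s\|^p}{p!}.
\]

\subsection{The constants in Corollary~\ref{cor:compare}}\label{app:const}
Let $v=\max(\sigma_0,\mu^p/\delta^p)$, so that $v\ge\sigma_{\min}$. By the definition of $\mu$,
\[
\frac{a_i}{\delta^{p+1-i}}\le\Big(\frac{\mu}{2\delta}\Big)^{p+1-i}\sigma_{\min}^{(i-1)/p}\le\frac{v}{2^{p+1-i}}\qquad(1\le i\le p).
\]
These terms sum to at most $v$, whence $\bar\sigma\le\sigma_{\max}$. Moreover $\mu^p\ge a_1\ge p!$, while $\ksup$ and $\kupg$ are at least $1/p!$. Thus $\kup=\kupg\,\mu^p$ is at least $1$ and at least $\kupg/\ksup$, that is, $\kup\ge\lambda$.

\end{document}
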